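# A column-deletion proof of the Beck–Drori–Teboulle theorem on quadratic matrix problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Drori and Teboulle gave conditions under which a semidefinite relaxation of a class of quadratic matrix problems is tight. We give a short, self-contained proof of their theorem. The relaxation is viewed as the original problem with extra columns, and one explicit identity deletes these columns. For an $n\times r$ variable and linear terms that share a right factor of rank $\rho$, the proof gives tightness whenever the relaxation is bounded below and either $n+\rho\le r$ or there are fewer than $\binom{r+2}{2}-\binom{\rho+1}{2}$ constraints.

**Keywords:** Quadratic matrix programming; Semidefinite relaxation; Tightness; Rank reduction

## 1. Introduction

A nonconvex quadratically constrained quadratic program is usually hard, whereas its semidefinite relaxation (SDR) is a convex problem. It is therefore useful to know when the SDR is *tight*, that is, when the two optimal values agree. For homogeneous problems, the basic tool is the rank bound of Barvinok [2] and Pataki [7]. Beck [3] applied this bound to inhomogeneous quadratic matrix problems in an $n\times r$ variable. He showed that an SDR which attains its value is tight when there are at most $r$ constraints.

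Beck, Drori and Teboulle [4] went further for the class

$$
\text{(sQMP)}\qquad \min_{X\in\mathbb R^{n\times r}}\bigl\{f_0(X):\ f_i(X)\le\alpha_i\ (i\in\mathcal I),\ \ f_i(X)=\alpha_i\ (i\in\mathcal E)\bigr\},
$$

where

$$
f_i(X)=\operatorname{Tr}(X^TA_iX)+2\operatorname{Tr}(V^TB_i^TX)+c_i .
$$

Here $A_i\in\mathbb S^n$, $B_i\in\mathbb R^{n\times s}$, $c_i,\alpha_i\in\mathbb R$ and $0\ne V\in\mathbb R^{s\times r}$. The index sets $\mathcal I,\mathcal E$ are disjoint, and $m=|\mathcal I|+|\mathcal E|$. They take $s\le r$, a restriction we will not need. Their main result [4, Theorem 3.3] says that the SDR recalled in Section 3 is tight if it attains its value and

$$
n+s\le r\qquad\text{or}\qquad m\le\binom{r+2}{2}-\binom{s+1}{2}-1. \tag{1.1}
$$

The only proof of the full statement that we know is the original one; the survey [9, Section 4.4] also presents the result as an application of Pataki's theorem. That proof has three ingredients:

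- the equivalence of (sQMP) with a rank-constrained lifted problem;
- Pataki's theorem, applied with $\binom{s+1}{2}$ additional equations that fix the block $VV^T$;
- a lemma, proved by singular value decomposition, that rotates the resulting factor of $VV^T$ back to $V$.

The proof in this paper keeps $V$ fixed throughout the reduction. It therefore needs no rank-constrained problem, no additional equations and no lemma matching two factorizations. Pataki's theorem is not invoked either. After a choice of basis, the SDR becomes (sQMP) with extra columns. We shift the columns that occur in the linear terms and rescale the others so that the second-order changes cancel, and we continue until one column is no longer needed.

With no extra work, the argument allows $s$ in (1.1) to be replaced by $\operatorname{rank}V$, and attainment to be replaced by boundedness below. These are modest refinements, which could also be obtained by adapting the earlier argument. Our contribution is the proof.

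Several of its ideas are inherited. Counting unknowns against equations and then moving to the boundary of the semidefinite cone is the idea of Barvinok and Pataki; see also [6]. We retain this count and carry it out in full. Lemma 2.1 is a form of Albert's generalized Schur complement criterion [1], and optimizing over factors with a prescribed number of columns is familiar from Burer and Monteiro [5]. The closest precedent we know for our shift is in Wang and Kılınç-Karzan [8, Section 4.1]. They move $X$ along a rank-one direction taken from the slack of the SDR, and obtain convex hull exactness for at most $r$ inequality constraints under a definiteness assumption.

Section 2 contains one preliminary lemma, Section 3 proves the theorem, and Section 4 illustrates it on sphere packing.

*Notation.* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $A\succeq0$ means that $A$ is positive semidefinite. The infimum of a problem (P) is $\operatorname{val}(\mathrm P)$, which is $+\infty$ if (P) is infeasible. We call (P) *bounded below* if $\operatorname{val}(\mathrm P)>-\infty$. A matrix $U$ may have no columns, in which case $UU^T=0$.

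## 2. Preliminaries

We will use the fact that a positive semidefinite matrix of rank at most $k$ can be written as $CC^T$, where $C$ has $k$ columns. Together with an orthogonal projection, this describes the semidefinite matrices with a prescribed corner.

**Lemma 2.1.** *Let $V_0\in\mathbb R^{s\times\rho}$. For all $q\ge0$, $Y\in\mathbb R^{n\times\rho}$ and $U\in\mathbb R^{n\times q}$, the matrix*

$$
Z(Y,U)=\begin{pmatrix}YY^T+UU^T&YV_0^T\\ V_0Y^T&V_0V_0^T\end{pmatrix}
$$

*is positive semidefinite. Conversely, every positive semidefinite $Z\in\mathbb S^{n+s}$ with lower right block $V_0V_0^T$ has this form with $q=n$.*

**Proof.** The matrix $Z(Y,U)$ is the product of $\begin{pmatrix}Y&U\\V_0&0\end{pmatrix}$ and its transpose.

Conversely, write $Z=WW^T$, and let $W_1$ and $W_2$ be the first $n$ and the last $s$ rows of $W$. Projecting the rows of $W_1$ onto the row space of $W_2$ gives $W_1=TW_2+R$ with $RW_2^T=0$. Since $W_2W_2^T=V_0V_0^T$, multiplying out gives $Z=Z\bigl(TV_0,(RR^T)^{1/2}\bigr)$. $\square$

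## 3. A tight SDR result by column deletion

The relaxation introduced in [4] is

$$
\text{(sQMP-R)}\qquad
\begin{array}{ll}
\min\limits_{Z\in\mathbb S^{n+s}}&\operatorname{Tr}(M_0Z)\\
\text{s.t.}&\operatorname{Tr}(M_iZ)\le\alpha_i\ (i\in\mathcal I),\quad \operatorname{Tr}(M_iZ)=\alpha_i\ (i\in\mathcal E),\\
&Z\succeq0,\quad (Z_{n+j,\,n+k})_{j,k=1}^s=VV^T,
\end{array}
$$

where

$$
M_i=\begin{pmatrix}A_i&B_i\\B_i^T&\dfrac{c_i}{\operatorname{Tr}(VV^T)}I_s\end{pmatrix}.
$$

Let $\rho=\operatorname{rank}V$. Choose an orthogonal matrix $Q$ whose last $r-\rho$ columns span $\ker V$. Then $VQ=(V_0\ \ 0)$ with $V_0\in\mathbb R^{s\times\rho}$, and $V_0V_0^T=VV^T$. Put

$$
g_i(Y,U)=\operatorname{Tr}\bigl(A_i(YY^T+UU^T)\bigr)+2\operatorname{Tr}(V_0^TB_i^TY)+c_i=\operatorname{Tr}\bigl(M_iZ(Y,U)\bigr),
$$

and for $q\ge0$ consider

$$
(\mathrm P_q)\qquad\min_{Y\in\mathbb R^{n\times\rho},\ U\in\mathbb R^{n\times q}}\bigl\{g_0(Y,U):\ g_i(Y,U)\le\alpha_i\ (i\in\mathcal I),\ \ g_i(Y,U)=\alpha_i\ (i\in\mathcal E)\bigr\}.
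$$

Both of our problems belong to this family.

**(a)** *Problem (sQMP) is $(\mathrm P_{r-\rho})$.* Indeed, if $XQ=(Y\ \ U)$, then $XX^T=YY^T+UU^T$ and $XV^T=YV_0^T$. Hence $f_i(X)=g_i(Y,U)$.

**(b)** *Problem (sQMP-R) is $(\mathrm P_n)$.* More precisely, by Lemma 2.1, the map $(Y,U)\mapsto Z(Y,U)$ sends the feasible set of every $(\mathrm P_q)$ into that of (sQMP-R). It preserves the objective value, and it is onto when $q=n$.

It remains to remove columns from $U$.

**Lemma 3.1.** *Let $q\ge1$. Suppose that $(\mathrm P_q)$ is bounded below and $m<q\rho+\binom{q+1}{2}$. Then for every feasible point $(Y,U)$ of $(\mathrm P_q)$, there is a feasible point of $(\mathrm P_{q-1})$ with objective value at most $g_0(Y,U)$.*

**Proof.** For $K\in\mathbb R^{q\times\rho}$, $H\in\mathbb S^q$ and $t\in\mathbb R$, set

$$
S(t)=I_q+tH-t^2KK^T .
$$

Whenever $S(t)=CC^T$, the terms in $t^2$ cancel in the expansion of $(Y+tUK)(Y+tUK)^T+UCC^TU^T$. This gives

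$$
g_i(Y+tUK,\ UC)=g_i(Y,U)+t\,\ell_i, \tag{3.1}
$$

where

$$
\ell_i=\operatorname{Tr}(U^TA_iUH)+2\operatorname{Tr}\bigl((A_iY+B_iV_0)^TUK\bigr).
$$

The $\ell_i$ are linear in $(K,H)$, which ranges over a space of dimension $q\rho+\binom{q+1}{2}>m$. We may therefore fix $(K,H)\ne0$ such that $\ell_i=0$ for all $i\in\mathcal I\cup\mathcal E$.

The set $J=\{t:S(t)\succeq0\}$ is closed and contains $0$. It is not all of $\mathbb R$, since letting $t\to\pm\infty$ would then force first $K=0$ and next $H=0$. By (3.1) with $C=S(t)^{1/2}$, every $t\in J$ gives a feasible point of $(\mathrm P_q)$. Thus the linear function $t\ell_0$ is bounded below on $J$, and so attains its minimum over $J$ at a boundary point $\tau$. (If $\ell_0=0$, take any boundary point.) As $0\in J$, we have $\tau\ell_0\le0$.

Since $\tau$ is a boundary point, $S(\tau)$ is singular. Hence $S(\tau)=CC^T$ with $C\in\mathbb R^{q\times(q-1)}$. By (3.1), $(Y+\tau UK,\ UC)$ is the required point. $\square$

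**Theorem 3.2.** *Let $\rho=\operatorname{rank}V$. Suppose that (sQMP-R) is bounded below, and that*

$$
n+\rho\le r\qquad\text{or}\qquad m\le\binom{r+2}{2}-\binom{\rho+1}{2}-1. \tag{3.2}
$$

*Then for every feasible $Z$ of (sQMP-R), there is a feasible $X$ of (sQMP) with $f_0(X)\le\operatorname{Tr}(M_0Z)$. Consequently $\operatorname{val}(\mathrm{sQMP})=\operatorname{val}(\text{sQMP-R})$, and if either value is attained, then both are.*

**Proof.** By (b), every $(\mathrm P_q)$ is bounded below, and $Z$ comes from a feasible point $(Y,U)$ of $(\mathrm P_n)$. If $n\le r-\rho$, append $r-\rho-n$ zero columns to $U$. Otherwise the second condition in (3.2) holds, and for each $q>r-\rho$ we have

$$
q\rho+\binom{q+1}{2}=\binom{q+\rho+1}{2}-\binom{\rho+1}{2}\ \ge\ \binom{r+2}{2}-\binom{\rho+1}{2}>m .
$$

We may then apply Lemma 3.1 for $q=n,n-1,\dots,r-\rho+1$.

Either way we reach a feasible point of $(\mathrm P_{r-\rho})$ without increasing the objective, and (a) turns it into the required $X$. Conversely, by (a) and (b), each feasible $X$ gives a feasible $Z$ with the same objective value. The remaining assertions follow. $\square$

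Since $\rho\le s$, condition (1.1) implies (3.2). A problem that attains its value is bounded below, so we recover [4, Theorem 3.3] in full.

**Corollary 3.3.** *If (sQMP-R) attains its optimal value and (1.1) holds, then $\operatorname{val}(\mathrm{sQMP})$ is finite, is attained, and equals $\operatorname{val}(\text{sQMP-R})$.*

**Remark 3.4.** Neither bound in (3.2) can be relaxed by one, for any $V\neq0$. Take $n=r-\rho+1$, a zero objective, and the equations $Y=0$ and $YY^T+UU^T=I_n$. These have the required form, because $V_0$ has full column rank and so $B_iV_0$ can be any $n\times\rho$ matrix. Here $n+\rho=r+1$ and

$$
m=n\rho+\binom{n+1}{2}=\binom{r+2}{2}-\binom{\rho+1}{2}.
$$

The relaxation $(\mathrm P_n)$ is feasible, but the original problem $(\mathrm P_{n-1})$ is not.

Boundedness below cannot be omitted either. With $n=r=s=1$ and $V=1$, the problem $\min\{-x^2:x=0\}$ satisfies (3.2) and has value $0$, while its SDR has value $-\infty$.

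## 4. An application to sphere packing

Following [4, Section 4.2], we ask whether $n$ spheres of radii $\delta_1,\dots,\delta_n$ fit without overlap inside the intersection of $k$ balls in $\mathbb R^d$. Let the balls have centers $a_1=0,a_2,\dots,a_k$ and radii $R_j\ge\max_i\delta_i$. The centers $x_i$ of the spheres must satisfy

$$
\|x_i-a_j\|^2\le(R_j-\delta_i)^2\quad\text{for all }i,j,\qquad -\|x_i-x_l\|^2\le-(\delta_i+\delta_l)^2\quad\text{for }i<l .
$$

Let $X$ and $V$ have rows $x_i^T$ and $a_j^T$, respectively, and let $e_i$ denote coordinate vectors. Since $x_i^Ta_j=\operatorname{Tr}\bigl(V^T(e_ie_j^T)^TX\bigr)$, this system is an instance of (sQMP) with $r=d$, $s=k$ and a zero objective, provided the $a_j$ are not all zero. The rank of $V$ is the dimension of the affine hull of the $a_j$. The first case of Theorem 3.2 gives the following version of [4, Proposition 4.2].

**Proposition 4.1.** *Suppose that the centers of the containing balls have an affine hull of dimension $\rho\ge1$, and that $n\le d-\rho$. Then a packing exists if and only if the associated problem (sQMP-R) is feasible.*
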